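# Relative Approximation of the Minimum Wealth in Solvency Markov Decision Processes and Games with Interest

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a solvency Markov decision process (MDP), an investor earns interest on savings, pays interest on debts, and tries to avoid bankruptcy. Brázdil et al. gave an exponential-time algorithm that approximates the minimum initial wealth $W$ needed to succeed with probability $p$.

Let $L$ be the wealth below which every run goes bankrupt, and $U$ the wealth from which no run does. We compute a wealth that suffices for the exact probability $p$ and exceeds $W$ by at most $\varepsilon\min\{W-L,\,U-W\}+\delta$. The running time is polynomial in $1/\varepsilon$ and in the binary encoding of the MDP, its interest rate, $p$ and $\delta$. The result extends to rates that depend on the state and action, with polynomial dependence on the ratio of the largest to the smallest net rate. It also extends to two-player games, given an oracle for finite stochastic reachability games. The algorithm returns the wealth, not a strategy.

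## 1 Introduction

A Markov decision process describes a controller whose actions have random outcomes. In financial models the controller is an investor, the states describe the market, and each action earns or costs money. A risk-averse investor wants to know how much capital keeps the probability of ruin below a prescribed level.

Brázdil, Chen, Forejt, Novotný and Simaitis [4] formalised this question by *solvency MDPs with interest*. In each step the wealth is multiplied by a rate $\varrho>1$ and the gain of the chosen action is added. The investor goes bankrupt if the wealth is unbounded from below. The quantity of interest is the infimum $W(s,p)$ of the wealths with which bankruptcy can be avoided from state $s$ with probability at least $p$. It lies between two easily computed bounds $L(s)$ and $U(s)$.

The main theorem of [4] approximates $W(s,p)$ with absolute error $\delta$. Its analysis [4, Appendix B.6] gives a running time polynomial in the size of the MDP, in $(\max U-\min L)/\delta$, and in $1/\log\varrho$. The last quantity can be exponential in the encoding of $\varrho$. The algorithm therefore takes exponential time even to locate $W(s,p)$ within one percent of the range.

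**Contribution.** We remove this dependence on the rate, sharpen the error, and enlarge the model.

- We approximate $W=W(s,p)$ with error $\varepsilon\min\{W-L(s),U(s)-W\}+\delta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$. The probability $p$ is not relaxed. If all gains have the same sign, the error is at most $\varepsilon|W|+\delta$.
- The rate may depend on the state and the action. The time is then also polynomial in $(\varrho_{\max}-1)/(\varrho_{\min}-1)$.
- Some states may belong to an adversary. The algorithm then uses an oracle for finite stochastic reachability games, and we give a converse reduction.

The main obstacle is the exact probability. The winning probability can stay doubly exponentially close to $p$ over a long interval of wealths (Example 2). We show that this happens only near rationals of polynomial bit size. We then track the two ends of every such plateau as the precision grows. To compute the tiny probabilities involved, we accelerate the wealth dynamics in a way that rescales their logarithms.

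Section 2 gives the definitions. Section 3 presents the algorithm and the lower bounds. The technical proofs are in the appendix.

**Related work.** With a single rate, our problem is the value-at-risk problem for discounted MDPs [4]. Randour, Raskin and Sankur [10] solve a gap version with several constraints in exponential time, by rounding a truncated unfolding. Xu and Mannor [12] give a pseudo-polynomial algorithm for finite horizons. Bertrand et al. compute optimal threshold probabilities exactly, in pseudo-polynomial time, when $\varrho$ is an integer [2]. For Markov chains with rational rates, they compute the mass of a given discounted sum and approximate threshold probabilities [3]. None of these works approximates $W(s,p)$ in time polynomial in the encoding of a rate close to 1.

Several of our tools are borrowed. The bounds $L,U$ and the use of a little extra wealth to absorb errors come from [4]. Unbiased rounding to a grid is standard in stochastic control [9] and is the categorical projection of distributional reinforcement learning [1, 11]. The proof of Lemma 13 uses doubling of variables [7] after a logarithmic transformation, as in the analytic approach to large deviations [8]. Our coordinates are a modification of Hilbert's projective metric on an interval [5].

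## 2 Preliminaries

Rationals are encoded in binary, and $\log$ has base 2.

**Definition 1 (Solvency MDP and game).** A *solvency MDP* has a finite set $S$ of states, each with a nonempty finite set of actions. An action $a$ at $s$ has a rational distribution $T(s,a)$ on $S$, a rational gain $F(s,a)$ and a rational rate $\varrho(s,a)>1$. Playing it changes the wealth from $x$ to $\varrho(s,a)x+F(s,a)$ and draws the next state from $T(s,a)$. In a *solvency game*, an adversary chooses the actions in some of the states.

The *spread* is $\chi=(\varrho_{\max}-1)/(\varrho_{\min}-1)$. The model of [4] is the case of MDPs with $\chi=1$.

**Objectives.** A run is *winning* if its wealth is bounded from below. Let $\mathit{Val}(s,x)$ be the supremum, over the controller's strategies, of the winning probability guaranteed from state $s$ with wealth $x$. Strategies may use history and randomisation. The function $\mathit{Val}$ is nondecreasing in $x$, and conditioning on the first step gives the usual optimality equations. For $p\in(0,1]$ put
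$$W(s,p)=\inf\{x:\mathit{Val}(s,x)\ge p\}.$$

Let $L$ and $U$ be the unique solutions of the contracting systems
$$L(s)=\min_{a,t}\frac{L(t)-F(s,a)}{\varrho(s,a)},\qquad U(s)=\max_{a,t}\frac{U(t)-F(s,a)}{\varrho(s,a)},$$
where $t$ ranges over the support of $T(s,a)$. As in [4, Appendix B.1], linear programming computes them in polynomial time. A surplus over $U$ stays nonnegative, and a deficit below $L$ grows geometrically. So all runs win if $x\ge U(s)$, and all runs lose if $x<L(s)$.

**Example 2.** Let $\varrho=1+h$. State $s_0$ has gain 0 and moves to $s_1$ or $s_2$ with equal probability. State $s_1$ has gain $-h$, repeats with probability $1/2$, and otherwise enters a sink with gain $h$. State $s_2$ has gain $h$, repeats with probability $1/4$, and otherwise enters a sink with gain $-h$. For fixed $x\in(-1,1)$ and $h\to0$,
$$\mathit{Val}(s_0,x)=\tfrac12-\Theta(2^{-T_1})+\Theta(4^{-T_2}),\qquad T_1=\log_\varrho\tfrac2{1-x},\quad T_2=\log_\varrho\tfrac2{1+x}.$$
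Hence $W(s_0,\frac12)$ tends to the root $\sqrt5-2$ of $T_1=2T_2$. The answer is decided by two probabilities of order $2^{-\Theta(1/h)}$.

**Relationship with discounted MDPs.** With a single rate, a run wins from wealth $x$ exactly when its gains, discounted by $1/\varrho$, sum to at least $-x$ [4, Proposition 4]. Our results therefore apply to the discounted value-at-risk.

## 3 Quantitative Case

**Theorem 3.** *Given a solvency MDP, a state $s$ and rationals $p,\varepsilon,\delta\in(0,1]$, one can compute a rational $w$ such that $\mathit{Val}(s,w)\ge p$ and*
$$w\le W(s,p)+\varepsilon\min\{W(s,p)-L(s),\ U(s)-W(s,p)\}+\delta .$$
*The algorithm is deterministic and runs in time polynomial in the binary size of the input, $1/\varepsilon$ and $\chi$. The same holds for solvency games, given an oracle for the values of finite turn-based stochastic reachability games.*

In the model of [4], absolute error $\delta$ thus takes time polynomial in the input size and $(U(s)-L(s))/\delta$ alone. If all gains are nonpositive then $L\ge0$, and if all are nonnegative then $U\le0$. In both cases the error in Theorem 3 is at most $\varepsilon|W(s,p)|+\delta$.

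### 3.1 Arenas

We first pass to coordinates in which the required error is additive.

**Definition 4 (Arena).** An *arena* with integer parameters $d\ge2$ and $K\ge9$ is a finite directed graph in which every node has a successor. Each node is a *max*, *min* or *random* node. Max and min nodes are called *choice nodes*, and all their successors are random.

The edges $vw$ leaving a random node carry a probability distribution whose entries $T(v,w)$ are positive multiples of $1/d$. Each of them also carries a nondecreasing *move* $\mu_{vw}:[-2,2]\to\mathbb R$ with
$$\mu_{vw}'(x)\ge\bigl(2^{-K}+|\mu_{vw}(x)|\bigr)/K\quad\text{almost everywhere.}\tag{1}$$
On all other edges $\mu_{vw}=0$. We write $\phi_{vw}(x)=x+\mu_{vw}(x)$. Moves must be computable at rational points to $j$ binary places, in time polynomial in $j$ and the input size.

On $[x,x']$, the function $|\mu|$ is at least its maximum minus $\mu(x')-\mu(x)$. Integrating (1) therefore gives
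$$\mu(x')-\mu(x)\ge\frac{x'-x}{2K}\Bigl(2^{-K}+\max\{|\mu(x)|,|\mu(x')|\}\Bigr)\qquad(x<x').\tag{2}$$
In particular, two distinct points moved along the same infinite path cannot both stay in $[-2,2]$.

Let $\mathcal Bf(v,x)$ be the maximum, minimum or $T$-average of $f(w,\phi_{vw}(x))$ over the successors $w$, according to the type of $v$. At a choice node, for any $f,g,x,x'$, some successor $w$ satisfies
$$f(w,x)\ge\mathcal Bf(v,x)\quad\text{and}\quad g(w,x')\le\mathcal Bg(v,x').\tag{3}$$
Indeed, take a maximiser of $f$ at a max node and a minimiser of $g$ at a min node.

An *exit problem* splits $\mathbb R$, for each node, into a lower ray, a possibly empty middle interval and an upper ray, with rational endpoints in $[-1,1]$. We also allow *dead* nodes, whose lower ray is all of $\mathbb R$. A *solution* is a function $f(v,x)\in[0,1]$, nondecreasing in $x$, that equals 0 on lower rays, 1 on upper rays, and $\mathcal Bf$ on middle intervals. Solutions exist by the Knaster–Tarski theorem. They need not be unique, and our statements hold for every solution.

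All algorithms below are unconditional if the arena has no min nodes or no max nodes. Otherwise they use the oracle.

Fix an integer $B\ge20$, polynomial in the input size, with $e^B\delta\ge U(t)-L(t)+\delta$ for all states $t$. A wealth $x\in(L(t)-\delta,U(t)+\delta)$ in state $t$ gets the *coordinate* $z\in(-2,2)$ defined by
$$\Bigl(\frac{2+z}{2-z}\Bigr)^B=\frac{x-L(t)+\delta}{U(t)+\delta-x}.\tag{4}$$

**Proposition 5.** *One can construct in polynomial time an arena $G$ on the states and state–action pairs, with $K$ and $\log d$ polynomial and $pd$ an integer, that has the following properties.*

1. *The exit problem with all middle intervals $[-1,1)$ has a solution $V$ with $V(t,z)=\mathit{Val}(t,x)$ under (4), and $V=\mathcal BV$ on $[-2,2]$.*
2. *Every edge on a cycle has $|\mu_{vw}(0)|\le\min\{6,\ 15|S|(\varrho_{\max}-1)\}$.*
3. *For rational $z$, the number $\phi_{vw}(z)$ can be compared with rationals in $(-2,2)$ in polynomial time.*

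The proof is in Appendix A.1. The next theorem handles probability errors $2^{-\ell^*}$ with $\ell^*$ written in binary.

**Theorem 6.** *Let $1/\eta\ge100$, $\ell^*\ge2$ and $Z\ge1$ be integers such that $\ell^*|\mu_{vw}(0)|\le Z$ for all edges on cycles of $G$. In time polynomial in the input size, $1/\eta$, $Z$ and $\log\ell^*$, one can compute a rational $a\in[-1,1]$ with*
$$V(s,a-13\eta)<p\quad\text{and}\quad V(s,a+13\eta)\ge p-2^{-\ell^*}.$$

*Proof of Theorem 3.* Put $k=B\lceil1+1/(\varrho_{\min}-1)\rceil$ and $\ell^*=k\lceil\log d\rceil+1$. By Proposition 5(2) we can take $Z=O(B|S|\chi\log d)$. Apply Theorem 6 with $1/\eta=\lceil104B/\varepsilon\rceil$. Let $x^-$ and $x^+$ be the rational wealths with coordinates $a-13\eta$ and $a+13\eta$. Then $x^-\le W:=W(s,p)$. We return $w=x^++\delta$.

Let $p_k$ be the optimal probability that, after $k$ steps from $(s,x^+)$, the wealth is at least the bound $L$ of the current state. By backward induction, $p_k$ is a multiple of $d^{-k}$, and so is $p$. Since $p_k\ge\mathit{Val}(s,x^+)>p-d^{-k}$, we get $p_k\ge p$. In $k$ steps, an extra wealth $\delta$ grows to at least $e^B\delta$, which covers the distance from $L$ to $U$. Hence $\mathit{Val}(s,w)\ge p$.

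The logarithm of (4) has derivative at most $2B$ for $|z|\le\sqrt2$. So the ratio (4) grows by a factor of at most $e^{52B\eta}\le1+\varepsilon$ from $x^-$ to $x^+$. Its numerator increases and its denominator decreases, so each changes by at most this factor. Therefore
$$x^+-x^-\le\varepsilon\min\{x^--L(s)+\delta,\ U(s)+\delta-x^+\}.$$
With $x^-\le W\le x^++\delta$, this gives $w-W\le\varepsilon\min\{W-L(s),U(s)-W\}+3\delta$. It remains to run the construction with $\delta/3$ in place of $\delta$. ∎

### 3.2 Approximation Algorithm

The proof of Theorem 6 rests on three lemmas, proved in Appendices A.2–A.4. In all of them, $f$ solves an exit problem on an arena with at most $n$ nodes, and $1/\omega$ and $1/\kappa$ are positive integers. The first lemma gives polynomially many digits of $f$, up to a shift.

**Lemma 7.** *For $j\ge1$, one can compute a nondecreasing, right-continuous rational step function $\tilde f$ with*
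$$f(v,x-\omega)-2^{-j}\le\tilde f(v,x)\le f(v,x+\omega)+2^{-j}.$$
*At nodes that are not dead, it rises from 0 to 1 within $(-2,2)$. The time is polynomial in the size of the exit problem, $K$, $1/\omega$ and $j$.*

The second lemma describes the plateaus. Put
$$m=20n^2/\omega,\qquad C=(2md)^{3m},\qquad\gamma=1/(4m+8),\qquad\ell_{\min}=\lceil\log C\rceil/\gamma.$$
Call a rational in $[0,1]$ *simple* if its denominator is at most $C$. Distinct simple numbers differ by at least $C^{-2}$.

**Lemma 8.** *If $0<\Delta\le2^{-\ell_{\min}}$ and $f(v,x+\omega)-f(v,x)\le\Delta$, then some simple $q$ satisfies*
$$f(v,x)\le q+\Delta^{1+\gamma}\quad\text{and}\quad f(v,x+\omega)\ge q-\Delta^{1+\gamma}.$$

The third lemma locates very small values of $f$.

**Lemma 9.** *There is an integer $\ell_1$, polynomial in $n$, $K$, $\log d$, $Z$ and $1/\kappa$, with the following property. Let $\ell\ge\ell_1$ be rational, with $\ell|\mu_{vw}(0)|\le Z$ for all edges on cycles. For each $t\in\{0,\kappa\ell,2\kappa\ell,\dots,\ell\}$ and each node $v$ that is not dead, one can compute a rational $c$ with*
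$$f(v,c+\kappa)\ge2^{-t-\kappa\ell}\quad\text{and}\quad f(v,c-\kappa)\le2^{-t+\kappa\ell}.$$
*The time is polynomial in the size of the exit problem, $\ell_1$ and the encoding size of $\ell$.*

*Proof of Theorem 6.* Let $G$ have $n$ nodes. Put
$$\bar n=6n^3/\eta,\qquad\omega=\eta/(\bar n+\lceil\log\ell^*\rceil).$$
Take $C,\gamma,\ell_{\min}$ for $\bar n$ nodes and this $\omega$. Put $\kappa=\gamma^2/100\le\omega$, take $\ell_1$ for $\bar n$ nodes, and let $\ell_0=\max\{\ell_1,\ell_{\min}/\kappa\}$. The number $\ell_0$ is polynomially bounded. For a *depth* $\ell\ge\ell_0$ we write
$$\tau=2^{-\ell},\qquad g=\kappa\ell\ge\ell_{\min},\qquad t_0=\gamma\ell/4=25g/\gamma,\qquad R=2^{t_0}.$$

**Levels.** Compute $\tilde V$ by Lemma 7 with $j=2\ell_0$. Let $q(u,x)$ be the simple number within $2^{-\ell_{\min}}$ of $\tilde V(u,x)$, if there is one. It is unique, can be found by continued fractions, and is nondecreasing in $x$ where defined.

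A point $x$ *splits* $q$ at a random node $u$ if the numbers $q_{u'}=q(u',\phi_{uu'}(x))$ exist for all successors $u'$ and have $T$-average $q$. By monotonicity, all points that split $q$ at $u$ give the same vector $(q_{u'})$.

Let $Y=\eta\mathbb Z\cap[-1,1]$. The set of *levels* consists of $0$, $1$, $p$ and all defined numbers $q(u',\phi_{uu'}(y))$ with $y\in Y$. All levels are simple. We build an arena $H$ on the at most $\bar n$ pairs $(u,q)$ of a node and a level. Types, probabilities and moves are inherited from $G$.

- A choice node $(u,q)$ has the successors $(u',q)$.
- A random node $(u,q)$ is *regular* if $q\in\{0,1\}$ or some $y\in Y$ splits $q$ at $u$. Its successors are $(u',q)$ in the first case and $(u',q_{u'})$ in the second.
- Every other random node is *irregular* and has the successors $(u',0)$.

Cycles of $H$ project to closed walks of $G$, so the bound $Z$ applies to $H$. For $v=(u,q)$ put $D(v,x)=V(u,x)-q$. Then $D=\mathcal BD$ on $[-2,2]$, except at irregular nodes. The next lemma is proved in Appendix A.5.

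**Lemma 10.** *Let $\ell\ge\ell_0$.*

1. *The numbers $D(v,x)$ and $D(v,x+\omega)$ cannot both lie in $[\tau/R,R\tau]$, nor both in $[-R\tau,-\tau/R]$.*
2. *Let $v=(u,q)$ be random, $|x|\le3/2$, and $|D(v,\cdot)|\le R\tau$ on $[x-\omega,x+\omega]$. Then $x$ splits $q$ at $u$. If $v$ is regular, every successor $w$ has $|D(w,\phi_{vw}(x))|\le\tau/R$.*

**Estimates.** An *$(\ell,e)$-estimate*, where $e>0$, assigns numbers $a_v\le b_v$ to the nodes of $H$. We set $a_v=-\infty$ at level 0 and $b_v=\infty$ at level 1. All other entries lie in $[-1,1]$ and satisfy
$$D(v,a_v-e)\le-\tau\le D(v,a_v+e),\qquad D(v,b_v-e)\le\tau\le D(v,b_v+e).\tag{5}$$
A node is *closed* if $a_v=b_v$, and *open* otherwise. Irregular nodes are required to be closed.

At a closed node, (5) remains true at all greater depths. Clipping a finite entry to $[-1,1]$ also preserves (5), since $V$ is 0 below $-1$ and 1 above 1.

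For the initial estimate take $\ell=\ell_0$. Let the finite entries $a_v$ and $b_v$ be the least points at which $\tilde V(u,\cdot)-q$ is at least $-\tau$ and $\tau$, respectively, clipped to $[-1,1]$. Lemmas 7 and 10(1) give (5) with $e=3\omega$. If $v$ is irregular, Lemma 10(2) shows that $[a_v+4\omega,b_v-4\omega]$ misses $Y$. Hence $b_v-a_v\le\eta+8\omega$. Replacing both entries of each irregular node by their midpoint gives an $(\ell_0,8\eta)$-estimate.

**Increasing the depth.** An estimate defines two exit problems on $H$.

- In the first, nodes of level 1 are dead. Other nodes have lower ray $x<\max\{a_v,-1\}$ and upper ray $x\ge b_v$. Let $P^+$ be a solution.
- The second is its mirror image. It gives a nonincreasing function $P^-$ that vanishes at level 0. At other levels, $P^-=1$ for $x<a_v$, $P^-=0$ for $x\ge\min\{b_v,1\}$, and $-P^-=\mathcal B(-P^-)$ in between.

Formally, $P^-(v,-x)$ solves an exit problem on the arena with max and min exchanged and with moves $-\mu(-x)$.

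For $t=t_0,t_0+g,\dots,\ell$, Lemma 9 gives numbers $a_v(t)$ and $b_v(t)$ with
$$\begin{aligned}P^+(v,b_v(t)+\omega)&\ge2^{-t-g},&P^+(v,b_v(t)-\omega)&\le2^{-t+g},\\P^-(v,a_v(t)-\omega)&\ge2^{-t-g},&P^-(v,a_v(t)+\omega)&\le2^{-t+g}.\end{aligned}\tag{6}$$
At the respective dead nodes we put $b_v(t)=\infty$ and $a_v(t)=-\infty$. An open node *collides at $t$* if $b_v(t)-a_v(t)<2\omega$.

> **Algorithm 1.** Start with the initial estimate and $\ell=\ell_0$. While $\ell<\ell^*$, perform the following round.
>
> 1. Compute the numbers in (6).
> 2. Let $t$ be the least value at which a node collides, or $t=\ell$ if there is none.
> 3. For every open node set $(a_v,b_v):=(a_v(t),b_v(t))$. If it collides at $t$, replace both entries by their midpoint.
> 4. Clip the finite entries to $[-1,1]$ and set $\ell:=\ell+t$.
>
> Return $a_{(s,p)}$.

**Lemma 11.** *If $e\le1/4$, a round turns an $(\ell,e)$-estimate into an $(\ell+t,e+5\omega)$-estimate.*

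The proof is in Appendix A.6. Each round closes a node or doubles $\ell$, so there are at most $\bar n+\lceil\log\ell^*\rceil=\eta/\omega$ rounds. Each round multiplies $\ell$ by some $1+i\kappa\le2$ with $i$ an integer, so the encoding of $\ell$ stays polynomial. The final estimate has depth at least $\ell^*$ and error at most $13\eta$. Now (5) at the node $(s,p)$ proves the theorem. ∎

### 3.3 Lower Bounds

By [4, Theorem 16], unless P = NP, no algorithm approximates $W(s,p)$ in single-rate MDPs with absolute error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. This limits further improvement of Theorem 3.

**Proposition 12.** *The following hold already for a single rate.*

1. *Unless P = NP, the running time in Theorem 3 cannot be made polynomial in $\log(1/\varepsilon)$.*
2. *For solvency games, the task of Theorem 3 with $\varepsilon=\delta=1/8$ is at least as hard as deciding simple stochastic games.*

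*Proof.* For (1), take $\varepsilon=\delta/(1+U(s)-L(s))$.

For (2), it suffices to decide whether a stopping simple stochastic game has value above $1/2$ [6]. Its value is a rational of polynomial bit size, so it is at most $1/2$ or at least $1/2+4\beta$, for a known $\beta=2^{-\mathrm{poly}}$. For some $k=2^{\mathrm{poly}}$, a sink is reached within $k$ steps with probability at least $1-\beta$, under all strategies.

Put $h=1/(2k)$ and $\varrho=1+h$. Give gain $h$ to the winning sink, $-h$ to the losing sink, and 0 to all other states. Then $-1\le L\le U\le1$. If $|x|\le1/2$, then $|\varrho^kx|<1$, so $\mathit{Val}(s,x)$ is within $\beta$ of the value of the game. Hence $W(s,1/2+2\beta)$ is at least $1/2$ in the first case and at most $-1/2$ in the second. ∎

## 4 Conclusions

For a solvency MDP with a single rate, the minimum wealth can be approximated relative to its distance from the nearer of $L(s)$ and $U(s)$, up to an exponentially small absolute term, in fully polynomial time. The method also covers variable rates of polynomial spread and, with an oracle, games.

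The degree of our polynomial is very large, and we make no claim of practicality. Unlike the algorithm of [4], ours does not output a strategy. We leave open whether a strategy attaining the exact probability can be produced within the same bounds, and whether the dependence on the spread can be reduced.

# Technical Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 5

The controller's states are max nodes and the adversary's states are min nodes. A pair $(t,a)$ is a random node that uses the coordinates of $t$. Let $d$ be twice the product of the denominators of $p$ and of all transition probabilities.

On $(-2,2)$, let $V$ be the value of the corresponding wealth, with the first action fixed to $a$ at a node $(t,a)$. Put $V=0$ for $z\le-2$ and $V=1$ for $z\ge2$. By the choice of $B$, wealths in $[L(t),U(t)]$ have $|z|\le2\tanh(1/2)<1$.

**The maps.** Let $y$ be the affine coordinate that sends $[L(t)-\delta,U(t)+\delta]$ onto $[-1,1]$. Then (4) says that $y=\tanh u$ and $z=2\tanh(u/B)$ for some real $u$.

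By the equations for $L$ and $U$, a transition sends $y=-1$ below $-1$ and $y=1$ above 1. It therefore has the form
$$y\mapsto r+\alpha(y-r),\qquad\alpha>1,\quad r\in[-1,1].$$
In the coordinate $z$, it maps an open subinterval of $(-2,2)$ increasingly onto $(-2,2)$. Let $\phi$ be this map, extended continuously to $[-2,2]$ with slope 2. On the extensions, the new wealth lies outside $[L,U]$ on the corresponding side. Property 1 now follows from the optimality equations.

By (4), the wealth is a rational function of $z$, and $z$ is recovered by one $B$-th root. This gives computability and property 3.

**Condition (1).** On the extensions, $\mu'=1$ and $|\mu|\le8$, so (1) holds. Elsewhere $\phi$ is the flow of $\dot y=y-r$ for time $\ln\alpha$. Write this equation as $\dot z=E_r(z)$. We claim that
$$E_r'\ge(1+|E_r|)/(3B^2).\tag{7}$$

For $r=-1$ we have $\dot u=X:=(1+e^{2u})/2$. Hence $|E_{-1}|\le X$ and $E_{-1}'=e^{2u}-Xz/B$. If $u\ge-1$, then $e^{2u}\ge X/5$ and $|z|/B\le1/10$. If $u\le-1$, then $-z\ge1/B$. In both cases $E_{-1}'\ge X/B^2$, and (7) follows from $1+X\le3X$. The case $r=1$ is symmetric. Every $E_r$ is a convex combination of $E_{-1}$ and $E_1$, which proves the claim.

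Along the trajectory $z_\theta$ starting at $z$, we obtain
$$\phi'(z)=\exp\int_0^{\ln\alpha}E_r'(z_\theta)\,d\theta\ \ge\ 1+\frac{\ln\alpha+|\phi(z)-z|}{3B^2}.$$
Each $\alpha$ is a rational of polynomial bit size. So some polynomial $K\ge3B^2$ has $2^{-K}\le\ln\alpha$ for all transitions, and (1) follows.

**Property 2.** We always have $|\mu(0)|\le6$. If $\alpha\le3/2$, then $y=0$ is sent to a point of absolute value at most $\alpha-1$, and so $|\mu(0)|\le\alpha-1$. Thus $|\mu(0)|\le15\ln\alpha$ in both cases. Around a simple cycle, the product of the slopes $\alpha$ equals the product of the rates. All slopes exceed 1, so each has $\ln\alpha\le|S|(\varrho_{\max}-1)$. ∎

### A.2 Proof of Lemma 7

Put $\theta=4j/\omega$ and $\lambda=\omega/(32K\theta)$. We restrict the exit problem to the grid $\lambda\mathbb Z$. At a grid point $y$ of a random node, compute each move with error at most $\lambda2^{-K}$. Then round its destination at random to the two nearest grid points, preserving the mean.

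This gives finitely many equations, and we compute a solution $\hat f$ with values in $[0,1]$. Without min nodes, the least solution is found by a linear program. Without max nodes, the greatest solution is. In general, the least solution is the value of a finite reachability game.

We claim that, for all grid points $y$ and all real $x$,
$$\bigl(\hat f(v,y)-f(v,x)\bigr)\,e^{\theta(x-y-\omega/4)}\le1.\tag{8}$$
The left side can be positive only if $x-y\le2$, so its supremum $A$ is finite. Suppose $A>1$. Wherever the left side exceeds 1, we have $x-y>\omega/4$, and both points lie in the middle interval.

Consider such a point at a random node, fix an outgoing edge, and put $b=2^{-K}+|\mu(y)|$. The rounding error $\xi$ has mean 0, absolute value at most $\lambda$, and variance at most $\lambda b$. Since $\theta\lambda\le1$, we get $\mathbb Ee^{\pm\theta\xi}\le e^{\theta^2\lambda b}$.

By (2), the difference $x-y$ grows along the edge by at least $\omega b/(8K)-\lambda b-\xi$. Since $\lambda+\theta\lambda\le\omega/(16K)$, the step multiplies $e^{-\theta(x-y)}$ in expectation by at most
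$$c=\exp\bigl(-\theta\omega2^{-K}/(16K)\bigr)<1.$$
So the left side of (8) is at most $cA$ at this point. At a choice node it is bounded by its value at a random successor, by (3). Hence $A\le\max\{1,cA\}$, a contradiction.

The same argument gives $f(v,x)-\hat f(v,y)\le e^{-\theta(y-x-\omega/4)}$. Both error terms are at most $2^{-j}$ once the relevant difference is at least $\omega/2$. So $\tilde f(v,x)=\max_{y\le x}\hat f(v,y)$ has the required properties. ∎

### A.3 Proof of Lemma 8

**A linear system.** Let $[y]$ be $y$ rounded up to a multiple of $\omega$ and clipped to $[-2,2]$. Then $f(v,y)\le f(v,[y])\le f(v,y+\omega)$. For unknowns $X(v,z)$ with $z\in\omega\mathbb Z\cap[-2,2]$, list the following equations:

- $X(v,z)=0$ and $X(v,z)=1$;
- $X(v,z)=X(w,z)$, for every successor $w$ of a choice node $v$;
- $X(v,[y])=\sum_wT(v,w)X(w,[\phi_{vw}(y)])$, for random $v$ and $y\in[-1,1]$.

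The maps are monotone, so each node has at most $5(n+1)/\omega$ equations of the last kind. There are thus at most $m$ equations and at most $m$ unknowns. The *residual* of an equation is the absolute difference of its two sides at $X=f$.

Put $\beta=\Delta^{1/(2m+4)}\le C^{-2}$. For some $i\in\{1,\dots,m+1\}$, no residual lies in $(\beta^{i+1},\beta^i]$. Put $\sigma=\beta^i\ge\sqrt\Delta$. Let $\mathcal E$ consist of the equations with residual at most $\sigma$, and hence at most $\beta\sigma$. We use three facts.

(a) $\mathcal E$ has a solution within $C\beta\sigma$ of $f$ in every coordinate.

(b) $\mathcal E$ has a rational solution with denominators at most $C$.

(c) The kernel of $\mathcal E$ is spanned by integer vectors with entries bounded by $C$.

To see them, multiply the equations by $d$. All minors are then integers bounded by $C_0=(md)^m$. Choose a maximal nonsingular submatrix, and correct $f$ on its columns so that its rows hold exactly. By Cramer's rule, the correction is at most $mdC_0\beta\sigma$. Every other row is now violated by at most $2m^2d^2C_0\beta\sigma<1/C_0$. This violation is an integer divided by the determinant of the submatrix, so it is zero. This proves (a), and Cramer's rule gives (b) and (c).

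**A stopped process.** We run a process on triples $(u,y,y')$, starting at $(v,x,x+\omega)$. Write $I=[f(u,y),f(u,y')]$, and let $|I|$ be its length.

The process *fails* and stops if $|I|>\sigma$. Otherwise, it *ends* if $y$ is in the lower ray or $y'$ is in the upper ray. In the remaining case both points lie in the middle interval, and both move along one edge. The edge is drawn from $T$ at a random node and chosen by (3) at a choice node.

By (2), we always have $y'-y\ge\omega$, and the process stops within a bounded number of steps. The left end of $I$ is a submartingale and the right end is a supermartingale. So the process fails with probability at most $\Delta/\sigma<1/C$.

At every step taken, both sides of the corresponding equation for $X(u,[y])$ lie in $I$ when evaluated at $f$. That equation therefore belongs to $\mathcal E$. Hence $X(u,[y])$ is a martingale for every solution $X$ of $\mathcal E$ and for every vector $X$ in its kernel. When the process ends, $I$ contains a number $c\in\{0,1\}$, and the equation $X(u,[y])=c$ belongs to $\mathcal E$.

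A vector from (c) vanishes whenever the process ends. Its entry at $(v,[x])$ thus has absolute value at most $C\Delta/\sigma<1$, and so is zero. All solutions of $\mathcal E$ therefore have the same entry $q$ at $(v,[x])$. By (a) and (b), $q$ is simple.

Now take the solution $X$ from (a). When the process ends, $X(u,[y])$ lies in $I$. When it fails, $X(u,[y])$ is within $C\beta\sigma$ of $I$. Taking expectations shows that both $f(v,x)-q$ and $q-f(v,x+\omega)$ are at most
$$C\beta\sigma\cdot\Delta/\sigma\le\sqrt\beta\,\Delta=\Delta^{1+\gamma}.\qquad∎$$

### A.4 Proof of Lemma 9

Let $N$ be an integer that is at least $n$, $K$, $\log d$ and a sufficiently large absolute constant. The constants in $O$ and $\Omega$ below are absolute. Let $\Lambda\ge\Lambda^*:=N^{20}$, and assume that $\Lambda|\mu(0)|\le N$ for all edges on cycles.

The *accelerated arena* replaces each move at a random node by
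$$\mu^*(x)=\mu(x)+\operatorname{median}\Bigl\{\frac{x-3}{N^{16}},\ \Bigl(\frac\Lambda{\Lambda^*}-1\Bigr)\mu(x),\ \frac{x+3}{N^{16}}\Bigr\}.$$
Each of the three functions is nondecreasing, with derivative almost everywhere at least $1/N$ times its absolute value. The same then holds for their median. So both arenas satisfy (1) and (2) with $K=N$. Let $f^*$ solve the given exit problem on the accelerated arena.

**Lemma 13.** *Let $(f_1,\mu_1,\Lambda_1)$ and $(f_2,\mu_2,\Lambda_2)$ be $(f,\mu,\Lambda)$ and $(f^*,\mu^*,\Lambda^*)$, in either order. Put*
$$J_1=-\frac{\log f_1}{\Lambda_1},\qquad J_2=-\frac{\log(f_2+2^{-\Lambda_2})}{\Lambda_2}.$$
*Then $J_2(v,x+1/N)\le J_1(v,x)+1/N$ for all $v$ and $x$.*

*Proof.* On $[-1,1]$ the median has the sign of $\mu$, and its outer arguments have absolute value between $2N^{-16}$ and $4N^{-16}$. This gives two facts on $[-1,1]$.

(a) $|\mu_1-\mu_2|\le4N^{-16}$.

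(b) If $|\Lambda_i\mu_i(x)|\le N^4$ for some $i$, then $\Lambda_1\mu_1(x)=\Lambda_2\mu_2(x)$.

In particular, $|\Lambda_i\mu_i(0)|\le N$ on cycles, for both $i$.

**Doubling the variables.** Define
$$\psi(t)=4N^2(1/N-t)_+^2+\frac{(3-t)_+^2}{18N},$$
$$\Psi(w,y_1,y_2)=J_2(w,y_2)-J_1(w,y_1)-\psi(y_2-y_1).$$
Since $J_1\ge0$ and $J_2\le1$, the supremum $\Psi^*$ of $\Psi$ is finite. Suppose the lemma fails. Then $\Psi^*>1/(2N)$.

Wherever $\Psi>0$, we have $f_1(w,y_1)>0$, $f_2(w,y_2)<1$ and $y_2-y_1>1/(2N)$. Both points then lie in the middle interval.

Fix $(v,x_1,x_2)$ with $\Psi\ge\Psi^*-N^{-14}$. Put $\theta=-\psi'(x_2-x_1)$, which lies in $[1/(9N),5N]$, and put $c_0=\psi(x_2-x_1)+\theta(x_2-x_1)$. Define
$$\alpha(w,y)=J_1(w,y)+\theta y+18N^2(y-x_1)^2,$$
$$\beta(w,y)=J_2(w,y)+\theta y-18N^2(y-x_2)^2.$$
Because $\psi'$ is $9N^2$-Lipschitz,
$$\beta(w,y_2)-\alpha(w,y_1)-c_0\le\Psi(w,y_1,y_2)-9N^2\sum_{i=1,2}(y_i-x_i)^2.\tag{9}$$
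Let $\alpha(w)=\inf_y\alpha(w,y)$ and $\beta(w)=\sup_y\beta(w,y)$. The *deficit* of $w$ is $\Psi^*+c_0-\beta(w)+\alpha(w)$. It is nonnegative, and at $v$ it is at most $N^{-14}$.

**One step.** Put $\nu=2^{-2N}$, and let $w$ have deficit at most $N^{-13}$. Then $\alpha(w)$ and $\beta(w)$ are finite. Choose $y_1$ and $y_2$ attaining them within $\nu/\Lambda$. By (9),
$$\Psi(w,y_1,y_2)\ge\Psi^*-N^{-12}>0,\qquad|y_i-x_i|\le N^{-7}.$$

We claim that there are a successor $w'$ and a number $\zeta$ with $|\zeta|\le2N$ such that, writing $m_i=\mu_i(y_i)$ on the edge $ww'$,
$$J_1(w',y_1+m_1)\le J_1(w,y_1)+\frac\zeta{\Lambda_1},\qquad J_2(w',y_2+m_2)\ge J_2(w,y_2)+\frac{\zeta-2\nu}{\Lambda_2}.\tag{10}$$
At a choice node, use (3) and $\zeta=0$. At a random node, let $r_1$ and $r_2$ be the factors by which $f_1$ and $f_2+2^{-\Lambda_2}$ change along an edge. Both have $T$-average 1. The edges with $r_1\ge\nu$ contribute at least $1-\nu$ to the first average, so one of them has $r_2\le r_1/(1-\nu)$. Take $\zeta=-\log r_1$ and note that $r_1\le d\le2^N$. This proves the claim.

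Let $\bar m=\max_i|m_i|$. By (2) and (a),
$$m_2-m_1\ge\bar m/(4N^2)-O(N^{-16}).\tag{11}$$
If $\bar m>N^{-7}$, the step increases $y_2-y_1$, which is at most 2, by $\Omega(N^{-9})$. It then decreases $\psi$ by $\Omega(N^{-10})$. With (10), this gives a value of $\Psi$ above $\Psi^*$, which is impossible.

Hence $\bar m\le N^{-7}$. The quadratic terms of $\alpha$ and $\beta$ therefore change by at most $54N^{-5}|m_i|\le\theta N^{-3}|m_i|$. Writing $z_i=\Lambda_im_i$, we obtain
$$\Lambda_1(\alpha(w')-\alpha(w))\le\zeta+\nu+\theta(z_1+N^{-3}|z_1|),\tag{12}$$
$$\Lambda_2(\beta(w')-\beta(w))\ge\zeta-3\nu+\theta(z_2-N^{-3}|z_2|).\tag{13}$$
By (11)–(13), the deficit of $w'$ exceeds that of $w$ by at most $O(N^{-15})$.

**A cycle.** Starting from $v$, we can thus make $N$ steps, and so we traverse a cycle. Around it, the left sides of (12) and (13) sum to zero. Every chosen $y_1$ is smaller than every chosen $y_2$. So either all $y_1\le0$, or all $y_2\ge0$.

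In the first case, $z_1\le N$ on the cycle. The sum of (12) then forces $|z_1|=O(N^3)$ on each of its edges, and (b) gives $z_1=\Lambda_2\mu_2(y_1)$. In the second case, $z_2\ge-N$, and the sum of (13) gives $z_2=\Lambda_1\mu_1(y_2)$ in the same way.

In either case $z_1$ and $z_2$ are values of the same function $\Lambda_i\mu_i$. So at every random node of the cycle, (2) yields
$$z_2-z_1\ge\bigl(2^{-N}+\max_i|z_i|\bigr)/(4N^2).$$
The cycle contains a random node. Subtracting the sum of (12) from the sum of (13) gives
$$0\ge\theta2^{-N}/(4N^2)-4N\nu>0,$$
a contradiction. ∎

To prove Lemma 9, choose $N\ge2Z$ as above and divisible by $6/\kappa$. Put $\ell_1=N^{20}$, $\Lambda=2\ell$, and $t^*=t\Lambda^*/\Lambda$. Then $t^*$ is an integer and $t^*\le\Lambda^*/2$.

Apply Lemma 7 to $f^*$ with shift $1/N$ and $j=\Lambda^*$. Let $c$ be the least point at which the resulting function is at least $2^{-t^*}$. Then
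$$f^*(v,c+1/N)\ge2^{-t^*-1},\qquad f^*(v,c-2/N)+2^{-\Lambda^*}\le2^{-t^*+2}.$$
Lemma 13, used in both orders, gives
$$f(v,c+2/N)+2^{-\Lambda}\ge2^{-t-2\Lambda/N},\qquad f(v,c-3/N)\le2^{-t+3\Lambda/N}.$$
Since $t\le\Lambda/2$, the first inequality implies $f(v,c+2/N)\ge2^{-t-3\Lambda/N}$. Finally, $3/N\le\kappa$ and $3\Lambda/N\le\kappa\ell$. ∎

### A.5 Proof of Lemma 10

Put $\Delta=2dR\tau\le2^{-\ell/2}$. Since $(1-\gamma/4)(1+\gamma)\ge1+\gamma/2$, we have
$$\Delta^{1+\gamma}\le(2d)^2\tau/R^2<\tau/R.$$

(1) In either of the excluded cases, Lemma 8 applies to $V$ on $[x,x+\omega]$. Its simple number is within $2\Delta$ of the level of $v$, and so equals that level. Hence $D(v,x)<\tau/R$ and $D(v,x+\omega)>-\tau/R$. This contradicts both cases.

(2) Let $u'$ be a successor of $u$, and put $y=\phi_{uu'}(x)$. Moves are nondecreasing and $T(u,u')\ge1/d$, so $V(u',\cdot)$ varies by at most $\Delta$ on $[y-\omega,y+\omega]$.

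Apply Lemma 8 to both halves of this interval. The two simple numbers are within $2\Delta$ of $V(u',y)$, so they are the same number $q_{u'}$. Together the two applications give $|V(u',y)-q_{u'}|\le\tau/R$. By Lemma 7,
$$|\tilde V(u',y)-q_{u'}|\le2\Delta+2^{-2\ell_0}\le2^{-\ell_{\min}},$$
so $q(u',y)=q_{u'}$.

The rational $\sum_{u'}T(u,u')q_{u'}-q$ has denominator at most $dC^{n+1}$. Its absolute value is at most $\Delta<1/(dC^{n+1})$, so it is zero. Thus $x$ splits $q$. If $v$ is regular, uniqueness of the splitting vector shows that the $q_{u'}$ are the levels of its successors. ∎

### A.6 Proof of Lemma 11

Replace $e$ by $e+\omega$. By Lemma 10(1), the finite entries of the old estimate now satisfy
$$\begin{aligned}D(v,a_v-e)&\le-R\tau,&D(v,a_v+e)&\ge-\tau/R,\\D(v,b_v-e)&\le\tau/R,&D(v,b_v+e)&\ge R\tau.\end{aligned}\tag{14}$$
Recall also that $D\ge0$ at level 0 and $D\le0$ at level 1. Let $t$ be the value chosen in the round, and put $\pi=2^{-t-2g}$.

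**Claim A.** *If $P^-(v,x)<1$ and $x'\ge x+e$, then $D(v,x')\ge-(d\tau/R)P^-(v,x)$.*

Consider a counterexample. Then $D(v,x')<0$, so the level is positive, $x'<1$, and $x<b_v$ by (14). Since $P^-(v,x)<1$, we also have $x\ge a_v$. So $v$ is open, and the equations for $-P^-$ at $x$ and for $D$ at $x'$ both hold.

By (14), $D(v,x')\ge-\tau/R$, which forces $P^-(v,x)<1/d$. At a random node, all successors therefore have $P^-<1$, and by averaging one of them is again a counterexample. At a choice node, (3) provides one. We obtain an infinite path along which both points stay in $[-1,1]$, contrary to (2). This proves Claim A.

**Claim B.** *If $P^+(v,x)\ge\pi$ and $x'\ge x+e+2\omega$, then $D(v,x')\ge R\tau(P^+(v,x)-2\pi)$.*

Consider a counterexample. Then $x\ge\max\{a_v,-1\}$ and $D(v,x')<R\tau$. By (14), $x'<b_v+e$, and hence $x+2\omega<b_v$. So $v$ is open, both points lie in $[-1,3/2]$, and the equations for $P^+$ at $x$ and for $D$ at $x'$ hold.

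As before, it suffices to find a counterexample at a successor. At a choice node, (3) provides one. At a random node, averaging gives a successor $w$ with
$$D(w,\phi_{vw}(x'))<R\tau\bigl(P^+(w,\phi_{vw}(x))-2\pi\bigr).$$
This is a counterexample provided $P^+(w,\phi_{vw}(x))\ge\pi$. That in turn follows once we show
$$D(w,\phi_{vw}(x'))\ge-R\tau\pi.\tag{15}$$
If $v$ has level 0, so does $w$, and (15) is immediate. Otherwise there are two cases.

*Case $t=t_0$.* On $[x+e,x+e+2\omega]$ we have $-\tau/R\le D(v,\cdot)<R\tau$. The node $v$ is open and therefore regular. Lemma 10(2) and monotonicity give $D(w,\phi_{vw}(x'))\ge-\tau/R$. This implies (15), because $R^2\pi=2^{t_0-2g}\ge1$.

*Case $t>t_0$.* Put $\Delta=2^{-t+2g}\le2^{-\ell_{\min}}$. Suppose that $P^+(v,x+\omega)\le\Delta$. Then Lemma 8 applies to $P^+$, and its simple number must be 0. Since $\gamma t\ge25g$, we get $P^+(v,x)\le\Delta^{1+\gamma}<\pi$, which is false.

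So $P^+(v,x+\omega)>\Delta$. By (6), and because $v$ does not collide at $t-g$,
$$x+\omega>b_v(t-g)-\omega\ge a_v(t-g)+\omega.$$
Using (6) again, $P^-(v,x+\omega)\le\Delta$. The point $x+\omega$ lies in $[a_v,b_v)$, so $P^-(w,\phi_{vw}(x+\omega))\le d\Delta<1$. Claim A now gives
$$D(w,\phi_{vw}(x'))\ge-d^2\Delta\tau/R\ge-R\tau\pi,$$
since $d^22^{4g}\le R^2$. This proves (15) and Claim B.

**The new estimate.** Put $\tau'=2^{-\ell-t}$. We have $R\ge d2^{g+1}$ and $2^{-t-g}\ge4\pi$. So (6) and the two claims give, for finite entries,
$$D(v,a_v(t)+e+\omega)\ge-\tau',\qquad D(v,b_v(t)+e+3\omega)\ge\tau'.$$
The proofs of both claims are unchanged under the reflection $D(v,x)\mapsto-D(v,-x)$. It exchanges max with min, $a_v$ with $-b_v$, $P^+$ with $P^-$, and level 0 with level 1. Hence also
$$D(v,b_v(t)-e-\omega)\le\tau',\qquad D(v,a_v(t)-e-3\omega)\le-\tau'.$$
For an open node that does not collide, these four inequalities give (5) at depth $\ell+t$.

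For a colliding node, the midpoint $c$ satisfies $b_v(t)-\omega\le c\le a_v(t)+\omega$. Thus $D(v,c+e+4\omega)\ge\tau'$ and $D(v,c-e-4\omega)\le-\tau'$, which give (5) with $a_v=b_v=c$.

Nodes that were already closed still satisfy (5), and clipping preserves it. Counting the initial replacement of $e$, the error has grown by at most $5\omega$. ∎
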